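# ROBUST CLASSIFICATION UNDER GENERALIZED ELLIPTICAL NOISE: THE TWO-CLASS MINIMAX THRESHOLD FOR SMALL p/n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the phase transition of robust spectral clustering can be lowered when the noise impulses may depend on the noise direction. The data are $n$ vectors $\pm\mu+\sqrt\tau\,w\in\mathbb R^p$, with $p/n\to c$. Here $w$ is standard Gaussian, $\tau$ has a known law, and the pair $(\tau,w)$ is independent of the class but coupled in an unknown way. We give an explicit threshold $\ell_\star(c)$ for $\|\mu\|^2$. Above it, finitely many reweighted kernels yield non-trivial classification for every coupling. Below it no method does, provided that $\mathbb E\tau^{-4}<\infty$ and that $c$ is smaller than a constant depending on the law of $\tau$. If $\tau$ is bounded away from zero and $c$ is small, the threshold equals $\sqrt c/\mathbb E\tau^{-1}$, the transition of Tyler's weights. For arbitrary $c$, under the same moment condition, we prove a matching lower bound for low-degree tests. An example shows that the restriction on $c$ cannot be removed from the impossibility result.

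***Index Terms***— Random matrix theory; robust statistics; classification; minimax lower bounds.

## 1. INTRODUCTION

Couillet [1] clusters elliptical mixtures $x_i=\mu_a+\sqrt{\tau_i}\,w_i$ with the kernel
$$K=\tfrac1nD^{1/2}X^{\mathsf T}XD^{1/2},$$
where the diagonal matrix $D$ holds the weights of a robust estimator of scatter. He observes numerically that Tyler's weights [2] produce an isolated eigenvalue earliest, and asks whether some other treatment of impulsive noise does better. For white noise in large dimension, Tyler's weights are essentially proportional to $1/\|x_i\|^2$, hence to $1/\tau_i$ [3]. With class means $\pm\mu$, their transition occurs when $\|\mu\|^2$ reaches
$$\ell_{\rm Ty}=\sqrt c\,/\,\mathbb E\tau^{-1}.$$

When $\tau_i$ is independent of $w_i$, the literature on heteroscedastic PCA provides an answer. The weights of Hong, Fessler and Balzano [4] decay like $\tau_i^{-2}$ and lower the transition to
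$$\ell_{\rm ind}=\sqrt{c\,/\,\mathbb E\tau^{-2}}.$$
Information-theoretic limits for such models are derived in [5, 6]. In particular, [6] shows that $\ell_{\rm ind}$ is optimal for Gaussian factors and compactly supported variances.

Independence, however, is an assumption that Tyler's estimator does not need. Its law under pure noise is the same for all *generalized elliptical* distributions [7], whose radius may depend on the direction. This article determines how much of the gain from $\ell_{\rm Ty}$ to $\ell_{\rm ind}$ is available to methods that work on this whole family. For two symmetric classes, impulses bounded away from zero and small $c$, none of it is. For general impulses we compute the part that survives, and prove it optimal when $\mathbb E\tau^{-4}<\infty$ and $c$ is small.

Our approach follows Huber's pairing of a least favorable distribution with a minimax procedure [8]. When $\tau$ depends on a single projection of $w$ in a known way, the problem resembles a single-index model. We borrow the form of the spectral weights and the second moment strategy from that setting [9, 10]; models with finitely many indices are treated in [11, 12]. Two difficulties are specific to our problem. The dependence is unknown and may involve all $p$ coordinates, so it can create uninformative spikes. Also, the least favorable coupling must hide the classes in all their moments, not only in the variance.

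Proofs are collected in Section 5.

## 2. MODEL AND PRELIMINARY RESULTS

Let $\mathcal T$ be a probability law on $(0,\infty)$, and let $p/n\to c\in(0,\infty)$. We observe $X=[x_1,\dots,x_n]$, where
$$x_i=y_i\mu+\sqrt{\tau_i}\,w_i,\qquad \mu=\sqrt\ell\,\mathbf e,\quad\|\mathbf e\|=1 .$$
The labels $y_i$ are independent uniform signs. Independently of them, the pairs $(\tau_i,w_i)$ are i.i.d. from a law $P$ with marginals $\mathcal T$ and $\mathcal N(0,I_p)$. The *coupling* $P$ is otherwise arbitrary, and may vary with $p$ and $\mu$. Normalizing $w_i$ gives the spherical noise directions of [1], with identity scatter and impulses $\tau_i\|w_i\|^2/p=\tau_i(1+o_p(1))$.

A classifier is a possibly randomized map $X\mapsto\hat y\in[-1,1]^n$. It may use $\mathcal T$ and $\ell$, but neither $\mathbf e$ nor $P$. The minimax alignment is
$$\mathcal A_n(\ell)=\sup_{\hat y}\ \inf_{\mathbf e,P}\ \mathbb E\Big[\big(\tfrac1n\hat y^{\mathsf T}y\big)^2\Big].$$
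We call classification *feasible* if $\liminf\mathcal A_n(\ell)>0$, and *impossible* if $\mathcal A_n(\ell)\to0$.

Put $z_i=x_i/\sqrt{\tau_i}$ and $g=\mathbf e^{\mathsf T}w$. Given $\tau$, the second moment of $\mathbf e^{\mathsf T}z$ is $1+\kappa(\tau)$, where
$$\kappa(\tau)=\frac\ell\tau+\mathbb E[g^2\mid\tau]-1 .$$
A coupling can flatten this profile by pairing small impulses with small values of $g^2$. The least energy that it can leave is
$$\Gamma(\ell)=\inf\big\{\mathbb E\kappa(\tau)^2:\ \tau\sim\mathcal T,\ g\sim\mathcal N(0,1)\big\},$$
where the infimum runs over joint laws of $(\tau,g)$.

To compute it, let $A$ be the nonincreasing quantile function of $1/\tau$ and $Q$ the nondecreasing quantile function of $\chi_1^2$. Define
$$F(r)=\int_0^r(\ell A+Q-1),\qquad 0\le r\le1,$$
and let $\hat F$ be the least concave majorant of $F$.

**Theorem 1 (Least Favorable Profile)** *Assume $\mathbb E\tau^{-2}<\infty$. There is a nonincreasing $f_\star\ge0$ with $f_\star(1/A)=\hat F'$ almost everywhere. It satisfies*
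$$\Gamma(\ell)=\int_0^1(\hat F')^2=\mathbb Ef_\star^2,\qquad \mathbb E[f_\star\kappa]\ge\Gamma(\ell)\ \text{ for every coupling},\tag{1}$$
*and some coupling has $\kappa=f_\star$. Moreover:*

1. *$\Gamma$ is a continuous increasing bijection of $[0,\infty)$, and $\ell^2(\mathbb E\tau^{-1})^2\le\Gamma(\ell)\le\ell^2\,\mathbb E\tau^{-2}$.*
2. *The lower bound is attained, with $f_\star$ constant, if and only if $F(r)\le rF(1)$ for all $r$. This holds whenever $\tau\ge\ell$ almost surely.*
3. *$\Gamma(\ell)\sim\ell^2(\mathbb E\tau^{-1})^2$ as $\ell\to0$.*

The minimization defining $\Gamma$ is a one-dimensional projection for the convex order. Convex hull formulas for such projections are known [13], and we include a short proof for completeness.

We now set
$$\ell_\star(c)=\Gamma^{-1}(c).$$
Thus $\ell_{\rm ind}\le\ell_\star\le\ell_{\rm Ty}$, and $\ell_\star/\ell_{\rm Ty}\to1$ as $c\to0$. If instead $\mathbb E\tau^{-2}=\infty$, then $\Gamma(\ell)=\infty$ for all $\ell>0$ and we set $\ell_\star=0$.

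## 3. MAIN RESULTS

We first show that reweighted kernels reach $\ell_\star$. For a function $f\ge0$ and a parameter $\alpha>0$, let
$$\psi_\alpha=\frac{f}{\alpha+cf},\qquad u_\alpha(t)=\frac{\psi_\alpha(t)}t,\qquad \hat M_\alpha=\frac1n\sum_{i=1}^nu_\alpha\Big(\frac{\|x_i\|^2}p\Big)x_ix_i^{\mathsf T}.\tag{2}$$
This is the $p\times p$ companion of the kernel $K$ with weights $u_\alpha(\|x_i\|^2/p)$.

The procedure takes for $f$ a normalized, compactly supported approximation of $f_\star$, or a truncation of $1/\tau$ when $\mathbb E\tau^{-2}=\infty$. From most of the sample, it collects a bounded number of dominant eigenvectors of $\hat M_\alpha$ for finitely many $\alpha$. It then scores the remaining data along a random direction in their span.

**Theorem 2 (Classification for Every Coupling)** *For every $\mathcal T$, every $c>0$ and every $\ell>\ell_\star(c)$, classification is feasible, in polynomial time, by this procedure.*

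Our main result is the converse, which covers all methods whatever their cost.

**Theorem 3 (Minimax Lower Bound)** *Assume $\mathbb E\tau^{-4}<\infty$. There is $c_0(\mathcal T)>0$ such that classification is impossible whenever $c\le c_0(\mathcal T)$ and $\ell<\ell_\star(c)$. This remains true if the $\tau_i$ are revealed, and it only requires couplings within total variation distance $O_{\mathcal T}(\ell)$ of independence.*

**Corollary 1 (Optimality of Tyler's Transition)** *If $\tau$ is bounded away from zero and $c$ is small enough, depending on $\mathcal T$, then classification is feasible for $\ell>\ell_{\rm Ty}$ and impossible for $\ell<\ell_{\rm Ty}$.*

Indeed, Theorem 1 gives $\ell_\star=\ell_{\rm Ty}$ as soon as $\tau\ge\ell_{\rm Ty}$ almost surely.

**Remark 1 (On the minimax weights)** The kernels of [1] require $t\,u(t)$ to be increasing. With $f=f_\star$, the function $t\,u_\alpha(t)$ is nonincreasing, so Tyler's weights form the common boundary of the two families. By item 2 of Theorem 1, crossing this boundary lowers the threshold only if some impulses are smaller than $\|\mu\|^2$.

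For multivariate Student noise with $\nu$ degrees of freedom, $1/\tau\sim\chi^2_\nu/\nu$ and Theorem 3 applies. In this case $\ell_\star^2/\ell_{\rm ind}^2\to1+2/\nu$ as $c\to0$. For Cauchy noise, this is a factor three in sample size.

For larger $c$, the threshold $\ell_\star$ still limits low-degree tests [14] and isolated eigenvalues. Given a joint law of $(\tau,g)$, call *hidden-direction model* the mixture in which $\mathbf e$ is uniform on the sphere and $w=g\mathbf e+w^\perp$, with $w^\perp$ an independent standard Gaussian vector of $\mathbf e^\perp$. Conditionally on $\tau_1,\dots,\tau_n$, write $\mathbb E_1$ for expectation under this model. Write $\mathbb E_0$ for expectation under independent pure noise $x_i\sim\mathcal N(0,\tau_iI_p)$.

**Theorem 4 (Low-Degree Bound for Every $c$)** *Assume $\mathbb E\tau^{-4}<\infty$ and $\ell<\ell_\star(c)$, and let $d_n=o(\sqrt n)$. There are a hidden-direction model and a constant $C$ such that, with probability tending to one over the $\tau_i$,*
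$$|\mathbb E_1\Phi|\le C\,(\mathbb E_0\Phi^2)^{1/2}$$
*for all polynomials $\Phi(X)$ of degree at most $d_n$. The coefficients of $\Phi$ may depend on the $\tau_i$.*

*In this model, for every bounded $\psi\ge0$, the kernel with weights $\psi(\tau_i)/\tau_i$ satisfies $\|K\|\le\mathbb E_0\|K\|+o_p(1)$.*

Theorem 4 cannot be upgraded to impossibility for all $c$.

**Proposition 1 (Exhaustive Search Below $\ell_\star$)** *Let $0<\epsilon\le\frac12$. Let $\tau=1$ with probability $\epsilon$, and $\tau=1/\epsilon$ otherwise. There is an absolute constant $c_1>0$ such that, for $4\epsilon^2<c\le c_1\epsilon$, we have $\ell_\star(c)>1$ and yet classification is feasible at $\ell=1$.*

## 4. CONCLUDING REMARKS

For two symmetric classes, impulses bounded away from zero and small $p/n$, every improvement on Tyler's transition relies on some assumption about the joint law of impulse and direction. For other impulses with $\mathbb E\tau^{-4}<\infty$, the improvement that needs no such assumption is given exactly by $\Gamma$ at small $p/n$. Its relative size vanishes as $p/n\to0$.

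Several questions remain. We have not determined the information-theoretic threshold for $c>c_0(\mathcal T)$, where Theorem 4 is only evidence of computational hardness. Theorem 2 guarantees a positive alignment but does not optimize it, so the trade-off in eigenvector quality described in [1] is a separate matter. Unknown scatter and more than two classes are not treated.

## 5. PROOFS

The Gaussian comparison, concentration and contraction inequalities used below are standard [15].

### 5.1. Proof of Theorem 1

Let $s=\hat F'$. The set $\{\hat F>F\}$ is a disjoint union of open intervals, which we call blocks. On each block, $s$ equals the mean of $F'$ over the block. Off the blocks, $s=F'$ almost everywhere. Hence
$$\int s=F(1)=\ell\,\mathbb E\tau^{-1},\qquad\int sF'=\int s^2<\infty .$$
Since $\int_r^1(Q-1)\ge0$, we have $F\le F(1)$, and so $s\ge0$. On an open interval where $A$ is constant, $F$ is strictly convex, so that interval lies in one block. Thus $s=f_\star(1/A)$ almost everywhere for a nonincreasing $f_\star\ge0$.

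The expectation $\mathbb E[f_\star(\tau)g^2]$ is smallest when its two factors are oppositely ordered, so it is at least $\int sQ$. Every coupling therefore satisfies
$$\mathbb E[f_\star\kappa]\ge\int sF'=\int s^2 .$$
By Cauchy–Schwarz, $\mathbb E\kappa^2\ge\int s^2$.

To attain this bound, let $h=s+1-\ell A$. Off the blocks, $h=Q$. On a block $(r_1,r_2)$, the function $h$ is nondecreasing and
$$\int_{r_1}^r(h-Q)=\hat F(r)-F(r)\ge0,$$
with equality at $r=r_2$. By the Hardy–Littlewood–Pólya criterion on each block, $h(U)$ is dominated by $\chi_1^2$ in the convex order, for $U$ uniform on $(0,1)$.

Strassen's theorem [16] states that two laws in convex order admit a martingale coupling. So there is $g\sim\mathcal N(0,1)$ with $\mathbb E[g^2\mid U]=h(U)$. With $\tau=1/A(U)$, the variable $h(U)$ is a function of $\tau$, and $\kappa=f_\star$. This proves (1).

*Item 1.* The two bounds follow from Jensen's inequality and from the independent coupling. Moreover, $\sqrt{\Gamma(\ell)}$ is the $L^2$ distance from $\ell/\tau$ to the convex set of functions $1-\mathbb E[g^2\mid\tau]$. It is therefore convex in $\ell$. With the two bounds, this makes it a continuous increasing bijection.

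*Item 2.* Equality in Jensen's inequality means that $\hat F$ is linear, that is, $F(r)\le rF(1)$ for all $r$. Suppose $\ell A\le1$. Then
$$\int_0^r\ell A-r\int_0^1\ell A\le r(1-r).$$
Writing $r=\mathbb P(|g|\le t)$, we also have $\int_0^rQ=\mathbb P(\chi_3^2\le t^2)\le r^2$. Hence $F(r)-rF(1)\le r(1-r)+r^2-r=0$.

*Item 3.* Use the optimal coupling for $\tau'=\max(\tau,\ell)$, with $g$ depending on $\tau$ only through $\tau'$. By item 2, this gives $\kappa=\ell\,\mathbb E[1/\tau']+\ell(1/\tau-1/\ell)_+$. Its $L^2$ norm is at most $\ell\,\mathbb E\tau^{-1}+o(\ell)$. ∎

### 5.2. Proof of Theorem 2

Write $\Pi_V$ for the orthogonal projection on $V$.

**Lemma 1** *Fix $\delta\in(0,1)$. Suppose that the first $\lfloor(1-\delta)n\rfloor$ data determine a nonzero subspace $V$ of bounded dimension with $\liminf_n\inf_{\mathbf e,P}\mathbb E\|\Pi_V\mathbf e\|^2>0$. Then classification is feasible.*

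*Proof.* Draw $\theta$ uniformly on the unit sphere of $V$. Set $\hat y_i=\tanh(\theta^{\mathsf T}x_i)$ on the unused data and $\hat y_i=0$ elsewhere. For an unused index, put $t=\theta^{\mathsf T}\mu$ and $\xi=\sqrt{\tau_i}\,\theta^{\mathsf T}w_i$. Then
$$\mathbb E[y_i\hat y_i\mid\theta]=\tfrac12\mathbb E[\tanh(\xi+t)-\tanh(\xi-t)\mid\theta].$$
A union bound on the two marginals gives $\mathbb P(|\xi|\le C\mid\theta)\ge\frac12$ for some $C=C(\mathcal T)$. The displayed quantity thus has modulus at least a constant times $|t|$. Conclude by Jensen's inequality, since $\mathbb E[t^2\mid V]=\ell\|\Pi_V\mathbf e\|^2/\dim V$. ∎

Choose $\delta$ with $c/(1-\delta)<\Gamma(\ell)$. It suffices to construct $V$, and from now on $n$ and $c$ refer to the first part of the sample. All estimates are uniform in $\mathbf e$ and $P$.

**Step 1: a population eigenvector.** There are $\eta>0$ and a continuous $f\ge0$, compactly supported in $(0,\infty)$, such that
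$$\mathbb Ef^2=1,\qquad\mathbb E[f\kappa]\ge\sqrt c+2\eta\quad\text{for every coupling}.$$
If $\mathbb E\tau^{-2}<\infty$, approximate $f_\star/\sqrt{\Gamma(\ell)}$ in $L^2(\mathcal T)$ and use (1), noting that the profiles $\kappa$ are bounded in $L^2$. Otherwise, truncate and normalize $1/\tau$, and use $\mathbb E[f\kappa]\ge\ell\,\mathbb E[f/\tau]-\sqrt2$.

Since the label is independent of the noise,
$$B:=\mathbb E[f(\tau)(zz^{\mathsf T}-I)]=\ell\,\mathbb E[f/\tau]\,\mathbf e\mathbf e^{\mathsf T}+\mathbb E[f(\tau)(ww^{\mathsf T}-I)].$$
For symmetric $S$ we have $\operatorname{Var}(w^{\mathsf T}Sw)=2\|S\|_F^2$. Cauchy–Schwarz then gives $\|B\|_F\le\beta:=\ell\,\mathbb E[f/\tau]+\sqrt2$.

So $B$ has at most $\beta^2/c$ eigenvalues in $\mathcal I=[\sqrt c+\eta,\beta]$. Since $\mathbf e^{\mathsf T}B\mathbf e=\mathbb E[f\kappa]\ge\sqrt c+2\eta$, their eigenvectors carry at least $\eta/\beta$ of the squared norm of $\mathbf e$. Hence there is a deterministic unit vector $\theta$ with
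$$B\theta=\lambda\theta,\qquad\lambda\in\mathcal I,\qquad(\mathbf e^{\mathsf T}\theta)^2\ge\eta_1:=\eta c/\beta^3.\tag{3}$$

For $\alpha\in\mathcal I$, let $M_\alpha=\frac1n\sum_i\psi_\alpha(\tau_i)z_iz_i^{\mathsf T}$. Uniformly in $i$,
$$\|x_i\|/\sqrt p=\sqrt{\tau_i}\,(1+o_p(1))+o(1).$$
As $u_\alpha$ is continuous with compact support, the coefficients of $z_iz_i^{\mathsf T}$ in $n\hat M_\alpha$ and $nM_\alpha$ differ by $o_p(1)$ uniformly. With probability tending to one, both vanish unless $\tau_i$ lies in a fixed compact subset of $(0,\infty)$. The corresponding $z_i$ form a matrix of norm $O_p(\sqrt n)$. Therefore
$$\|\hat M_\alpha-M_\alpha\|=o_p(1).\tag{4}$$

**Step 2: the number of spikes is bounded.** Define
$$\Xi_\alpha(m)=\frac1m+\mathbb E\frac{\psi_\alpha}{1-cm\psi_\alpha},\qquad\gamma_\alpha=\Xi_\alpha(1)=1+\frac{\mathbb Ef}\alpha .$$
We have $c\sup\psi_\alpha<1$ and $\Xi_\alpha'(1)=c/\alpha^2-1<0$. By compactness there are $m_1>1$ and $\eta_2>0$ such that, for all $\alpha\in\mathcal I$,
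$$cm_1\sup\psi_\alpha<1,\qquad\Xi_\alpha(m_1)\le\gamma_\alpha-4\eta_2 .$$
We claim that there is a constant $k$ such that, for each $\alpha\in\mathcal I$,
$$\mathbb P\big(\lambda_{k+1}(\hat M_\alpha)\le\gamma_\alpha-\eta_2\big)\to1.\tag{5}$$

The weights depend on $W=[w_1,\dots,w_n]$, so we control all possible weights at once. Let $\mathcal D$ be the set of diagonal matrices $D$ with entries $d_i\in[0,\sup\psi_\alpha]$ such that
$$\frac1{m_1}+\frac1n\sum_i\frac{d_i}{1-cm_1d_i}\le\sigma^2:=\gamma_\alpha-3\eta_2 .$$
By the law of large numbers, $\operatorname{diag}(\psi_\alpha(\tau_i))\in\mathcal D$ with probability tending to one.

Fix $D\in\mathcal D$, and let $G\in\mathbb R^p$ and $G'\in\mathbb R^n$ be independent standard Gaussian vectors. Compare the processes $a^{\mathsf T}Wt$ and $\|t\|\,G^{\mathsf T}a+G'^{\mathsf T}t$, where $\|a\|=1$. The increment variances of the second exceed those of the first by
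$$(\|t\|-\|t'\|)^2+2(1-a^{\mathsf T}a')(\|t\|\|t'\|-t^{\mathsf T}t')\ge0 .$$
The Sudakov–Fernique inequality gives
$$\frac{\mathbb E\|WD^{1/2}\|}{\sqrt n}\le\mathbb E\max_{\|\xi\|=1}\Big(\sqrt c\,\|D^{1/2}\xi\|+\frac{G'^{\mathsf T}D^{1/2}\xi}{\sqrt n}\Big)+o(1).$$
Apply Cauchy–Schwarz with the splitting $1=cm_1\xi^{\mathsf T}D\xi+\xi^{\mathsf T}(I-cm_1D)\xi$. The maximum is at most
$$\Big(\frac1{m_1}+\frac1n\sum_i\frac{d_iG_i'^2}{1-cm_1d_i}\Big)^{1/2},$$
whose expectation is at most $\sigma$.

Fix $\varepsilon_1>0$ with $(\sigma+3\varepsilon_1)^2\le\gamma_\alpha-2\eta_2$ for all $\alpha\in\mathcal I$. By concentration, the set $\{W:\|WD^{1/2}\|\le(\sigma+\varepsilon_1)\sqrt n\}$ has probability at least $\frac12$ for large $n$.

Suppose that the $k$th singular value of $WD^{1/2}$ exceeds $(\sigma+2\varepsilon_1)\sqrt n$. The Hoffman–Wielandt inequality for singular values and the bound $\|D\|\le1/c$ then put $W$ at Frobenius distance at least $\varepsilon_1\sqrt{ckn}$ from that set. By Gaussian isoperimetry, this has probability at most $\exp(-ck\varepsilon_1^2n/2)$.

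The set $\{D^{1/2}:D\in\mathcal D\}$ has a net of mesh $\varepsilon_1/(2+\sqrt c)$ in operator norm with at most $C^n$ points, where $C$ does not depend on $k$. Take $k$ large and use a union bound, together with $\mathbb P(\|W\|\le(2+\sqrt c)\sqrt n)\to1$. With probability tending to one,
$$\lambda_k\big(\tfrac1nWDW^{\mathsf T}\big)\le\gamma_\alpha-2\eta_2\quad\text{for all }D\in\mathcal D .$$
Since $[z_1,\dots,z_n]-W$ has rank one, (5) follows from (4).

**Step 3: some spike is informative.** Fix a small $\varepsilon>0$ and a finite $\varepsilon$-net of $\mathcal I$. Let $V$ be spanned by the $k$ dominant eigenvectors of $\hat M_\alpha$, for all $\alpha$ in the net. For the analysis, take $\alpha$ in the net with $|\alpha-\lambda|\le\varepsilon$, and drop the index $\alpha$.

Put $\zeta=\gamma+\imath\varepsilon$ and $R=(\zeta-M)^{-1}$. Let $R_i$ be the same resolvent with the $i$th term of $M$ removed. Write $\psi_i=\psi(\tau_i)$, $q_i=\frac1nz_i^{\mathsf T}R_iz_i$ and $m_n=\frac1p\operatorname{tr}R$. The Sherman–Morrison formula gives
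$$\zeta R-I=\frac1n\sum_i\frac{\psi_iR_iz_iz_i^{\mathsf T}}{1-\psi_iq_i},\qquad R-R_i=\frac{\psi_i}n\,\frac{R_iz_iz_i^{\mathsf T}R_i}{1-\psi_iq_i}.\tag{6}$$
Both $\zeta q_i$ and $\zeta m_n$ have nonpositive imaginary part. Hence $|1-\psi_iq_i|$ and $|1-c\psi_im_n|$ are at least $\varepsilon/|\zeta|$.

Whatever the coupling, $w_i$ is a standard Gaussian vector independent of $R_i$. Also $\|z_i-w_i\|=O(1)$ when $\psi_i\ne0$, and $|\operatorname{tr}(R-R_i)|\le1/\varepsilon$. It follows that $\psi_i(q_i-cm_n)\to0$ in $L^2$.

Take traces in (6). The law of large numbers, applied uniformly in the bounded variable $m_n$, gives
$$\zeta m_n-1=m_n\int\frac{\psi\,d\mathcal T}{1-cm_n\psi}+o_p(1).$$
The equation $\Xi(m)=\zeta$ has exactly one solution $m$ with $\Im m<0$ [17], and it has no real solution. Hence $m_n\to m$ in probability. Since $\Xi(1)=\gamma$ and $\Xi'(1)<0$, the inverse function theorem identifies this solution as $m=1+\imath\varepsilon/\Xi'(1)+O(\varepsilon^2)$, uniformly in $\alpha$.

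Now multiply the first identity of (6) by $\mathbf e^{\mathsf T}$ on the left and $\theta$ on the right, and take expectations. The variable $\psi_i(\mathbf e^{\mathsf T}R_iz_i)(z_i^{\mathsf T}\theta)$ is bounded in $L^2$, so we may replace $q_i$ by $cm$. Next integrate over the $i$th sample, which is independent of $R_i$. Finally replace $R_i$ by $R$, at a cost $O(1/n)$ by the second identity. We obtain
$$\mathbf e^{\mathsf T}\theta=\mathbb E\big[\mathbf e^{\mathsf T}R\,(\zeta-S)\theta\big]+o(1),\qquad S=\mathbb E\Big[\frac{\psi}{1-cm\psi}\,zz^{\mathsf T}\Big].$$

Because $\psi/(1-c\psi)=f/\alpha$, we have $\zeta-S=I-B/\alpha+O(\varepsilon)$ in operator norm. By (3), $\|(\zeta-S)\theta\|\le C_1\varepsilon$, with $C_1$ independent of $\varepsilon$. Therefore
$$\eta_1\le C_1^2\varepsilon^2\,\mathbb E\|R\mathbf e\|^2+o(1)\le C_1^2\Big(\mathbb E\|\Pi_V\mathbf e\|^2+\frac{\varepsilon^2}{\eta_2^2}\Big)+o(1).$$
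For the last inequality, replace $M$ by $\hat M$ using (4), expand $\mathbf e$ in the eigenvectors of $\hat M$, and use (5). For small $\varepsilon$, this bounds $\mathbb E\|\Pi_V\mathbf e\|^2$ away from zero, and Lemma 1 applies. ∎

### 5.3. Likelihood estimates

Let $\phi$ be the standard normal density and $\|\cdot\|_q$ the norm of $L^q(\phi)$. Assume $\mathbb E\tau^{-4}<\infty$ and $\Gamma(\ell)<c$.

Start from an optimal joint law of $(\tau,g)$ and give $g$ an independent random sign. Then average the conditional law of $g$ over the cells of a finite partition of the range of $\tau$. Along suitable refinements, $\mathbb E[g^2\mid\text{cell}]\to\mathbb E[g^2\mid\tau]$ in $L^2$. We thus obtain a joint law $P_0$, with profile $\kappa_0$, such that $\mathbb E\kappa_0^2<c$ and $g$ has a bounded even conditional density with respect to $\phi$.

Consider any joint law with bounded even conditional densities $\omega_\tau$. Put $b=\ell/\tau$ and $v=g+y\sqrt b$. The conditional density of $v$ with respect to $\phi$ is $L_\tau=S_b\omega_\tau$, where
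$$S_b\omega(v)=\frac1{2\phi(v)}\sum_\pm(\omega\phi)(v\pm\sqrt b),\qquad\|S_b\omega\|_2\le e^b\|\omega\|_3.\tag{7}$$
The bound follows from a change of variables and Hölder's inequality. In the hidden-direction model, given $\mathbf e$ and the $\tau_i$, the vectors $z_i$ have density $\prod_iL_{\tau_i}(\mathbf e^{\mathsf T}z_i)$ with respect to the standard Gaussian law.

For standard normal $G,G'$ with correlation $\rho$, let $\Lambda_\tau(\rho)=\mathbb E[L_\tau(G)L_\tau(G')]$. Since $L_\tau$ is even, its Hermite expansion gives
$$\Lambda_\tau(\rho)=1+\tfrac12\kappa(\tau)^2\rho^2+\sum_{j\ge2}a_j(\tau)\rho^{2j},\tag{8}$$
where $a_j\ge0$ is the squared norm of the component of degree $2j$. Set
$$N=N(\tau)=2+\log\mathbb E[e^{v^2/4}\mid\tau],\qquad\mathcal R(\rho)=-\log(1-\rho^2)-\rho^2\ge\rho^4/2 .$$

**Lemma 2** *We have*
$$\log\Lambda_\tau(\rho)\le\tfrac12\kappa^2\rho^2+64N^4\rho^4\qquad\text{for }|\rho|\le1/N,\tag{9}$$
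$$\log\Lambda_\tau(\rho)\le\tfrac12\kappa^2\rho^2+128N^4\,\mathcal R(\rho)\qquad\text{for }|\rho|<1.\tag{10}$$
*Moreover $N\le2+b+Y$, where $Y\ge0$ and $\mathbb Ee^Y=2$. In particular $\mathbb EN^4<\infty$.*

*Proof.* Let $\rho\ge0$, and let $v,v'$ be independent copies given $\tau$. The formula for the bivariate normal density gives
$$\Lambda_\tau(\rho)=\frac1{\sqrt{1-\rho^2}}\,\mathbb E\Big[\exp\frac{2\rho vv'-\rho^2(v^2+v'^2)}{2(1-\rho^2)}\Bigm|\tau\Big].$$
The exponent is at most $\frac{2\rho}{1+\rho}\cdot\frac{v^2+v'^2}4$. Since $\frac{2\rho}{1+\rho}\le1$, Jensen's inequality yields
$$\log\Lambda_\tau(\rho)\le\tfrac12\rho^2+\tfrac12\mathcal R(\rho)+4N\rho .$$
In particular $\Lambda_\tau(1/N)\le64$. As the coefficients in (8) are nonnegative, this proves (9), and hence (10) for $\rho\le1/N$. For $\rho>1/N$, insert $\rho^2\le N^2\rho^4$ and $N\rho\le N^4\rho^4$ in the last display.

Finally $v^2\le\frac32g^2+3b$, so we may take $Y=\log\mathbb E[e^{3g^2/8}\mid\tau]$. ∎

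### 5.4. Proof of Theorem 3

**Step 1: the coupling.** The law $P_0$ controls only the quadratic term of (8). We modify it so that the other terms become negligible. In this step, asymptotic notation refers to $\ell\to0$. It depends on $\mathcal T$ only, and not on $P_0$ or $c$.

Let $\mathcal E=\{b>\ell^{1/8}\}$. By Markov's inequality, $\mathbb P(\mathcal E)=O(\ell^{7/2})$. On $\mathcal E$ we keep $P_0$.

Let $\bar\omega$ be the density of $g$ given $\mathcal E^c$ under $P_0$, with respect to $\phi$. It has mean one and satisfies $0\le\bar\omega\le1/\mathbb P(\mathcal E^c)$. Hence
$$\|\bar\omega-1\|_3=O(\mathbb P(\mathcal E)^{1/3})=o(\ell).$$
Put $t(g)=\min(g^2,\ell^{-1/16})$ and
$$h=\frac{t-\overline{\mathbb E}\,t}{\overline{\operatorname{Cov}}(t,g^2)},\qquad H(g)=\frac{g^2-1}2,$$
where the bars refer to the law $\bar\omega\phi$. The mean tends to $1$ and the covariance to $2$. So $|h|\le\ell^{-1/16}$ for small $\ell$, and $\|\bar\omega h-H\|_3\to0$.

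With $\bar b=\mathbb E[b\mid\mathcal E^c]=O(\ell)$, define on $\mathcal E^c$
$$\omega_\tau=\bar\omega\,\big(1+(\bar b-b)h\big).$$
As $|\bar b-b|\le\ell^{1/8}$, this is a bounded even probability density. It averages to $\bar\omega$ over $\mathcal E^c$, so both marginals are preserved exactly. Also $\mathbb E\|\omega_\tau-1\|_1=O(\ell)$, which is the total variation claim.

On $\mathcal E^c$ we have $\mathbb E[g^2\mid\tau]=\overline{\mathbb E}g^2+\bar b-b$. The new profile $\kappa$ is therefore constant there, equal to $\mathbb E[\kappa_0\mid\mathcal E^c]$. By Jensen's inequality,
$$\mathbb E\kappa^2\le\mathbb E\kappa_0^2<c.\tag{11}$$

As $b\to0$, we have $S_b1=e^{-b/2}\cosh(\sqrt b\,v)=1+bH+O(b^2)$ and $S_bH\to H$, both in $L^2(\phi)$. By (7), uniformly on $\mathcal E^c$,
$$L_\tau=S_b1+S_b(\bar\omega-1)+(\bar b-b)S_b(\bar\omega h)=1+\bar bH+o(\ell+b)$$
in $L^2(\phi)$. Thus $\sum_{j\ge2}a_j(\tau)=o(\ell^2)(1+1/\tau)^2$ on $\mathcal E^c$. On $\mathcal E$, Lemma 2 and Hölder's inequality give
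$$\mathbb E[N^4;\mathcal E]=O\big(\ell^4+\mathbb P(\mathcal E)^{3/4}\big)=o(\ell^2).$$

Define $\Delta=2\sum_{j\ge2}a_j$ on $\mathcal E^c$ and $\Delta=128N^4$ on $\mathcal E$. By (8) and (10), for all $|\rho|<1$,
$$\log\Lambda_\tau(\rho)\le\tfrac12\kappa(\tau)^2\rho^2+\Delta(\tau)\mathcal R(\rho),\qquad\mathbb E\Delta=o(\ell^2).\tag{12}$$
Choose $\ell_0(\mathcal T)>0$ such that, for $\ell\le\ell_0$, the construction is valid and $2\,\mathbb E\Delta\le\ell^2(\mathbb E\tau^{-1})^2$. Set $c_0=\Gamma(\ell_0)$.

**Step 2: the labels are hidden.** Fix $c\le c_0$ and $\ell<\ell_\star(c)$, so that $\ell<\ell_0$, and let $n\to\infty$. By (11) and Theorem 1, some $c'<c$ exceeds both $\mathbb E\kappa^2$ and $2\,\mathbb E\Delta$. By (12) and the law of large numbers, with probability tending to one,
$$\prod_{i\ge3}\Lambda_{\tau_i}(\rho)\le(1-\rho^2)^{-nc'/2}\quad\text{for all }|\rho|<1 .$$

Condition on such values of the $\tau_i$ in the hidden-direction model. Let $J_\tau$ be the density, with respect to $\phi$, of the signed measure $\mathbb E[y\,1_{v\in\cdot}\mid\tau]$. It has mean zero and $|J_\tau|\le L_\tau$, so
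$$|\mathbb EJ_\tau(G)J_\tau(G')|\le|\rho|\,\|L_\tau\|_2^2 .$$
The quantity $\mathbb E_1\big|\mathbb E_1[y_1y_2\mid X]\big|$ is the Gaussian $L^1$ norm of
$$\mathbb E_{\mathbf e}\Big[J_{\tau_1}(\mathbf e^{\mathsf T}z_1)J_{\tau_2}(\mathbf e^{\mathsf T}z_2)\prod_{i\ge3}L_{\tau_i}(\mathbf e^{\mathsf T}z_i)\Big].$$
Bound it by the $L^2$ norm, and expand the square with two independent directions $\mathbf e,\mathbf e'$. Their inner product $\rho$ has density proportional to $(1-\rho^2)^{(p-3)/2}$. The squared norm is thus at most $\|L_{\tau_1}\|_2^2\|L_{\tau_2}\|_2^2$ times
$$\mathbb E\big[\rho^2(1-\rho^2)^{-nc'/2}\big]=\frac{\mathrm B\big(\frac32,\frac{p-1-nc'}2\big)}{\mathrm B\big(\frac12,\frac{p-1}2\big)}=O(1/p),$$
where $\mathrm B$ is the Beta function.

The prefactor is almost surely finite, and its law does not depend on $n$. By bounded convergence, $\mathbb E\big|\mathbb E[y_1y_2\mid X,(\tau_i)]\big|\to0$. By exchangeability, every classifier based on $X$ and the $\tau_i$ satisfies
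$$\mathbb E\big(\tfrac1n\hat y^{\mathsf T}y\big)^2\le\tfrac1n+\mathbb E\big|\mathbb E[y_1y_2\mid X,(\tau_i)]\big|\longrightarrow0 .$$
The infimum over $(\mathbf e,P)$ is at most this average. ∎

### 5.5. Proof of Theorem 4

Use $P_0$, and fix $c'$ with $\mathbb E\kappa_0^2<c'<c$. Let $\Psi=\prod_i\Lambda_{\tau_i}$, and let $\Psi_{\le d}$ be its Taylor polynomial of degree $d=d_n$.

The Hermite components of degree $j$ of $\prod_iL_{\tau_i}(\mathbf e^{\mathsf T}z_i)$ and $\prod_iL_{\tau_i}(\mathbf e'^{\mathsf T}z_i)$ have inner product equal to the term of degree $j$ in $\Psi(\rho)$. The projection of the likelihood ratio on polynomials of degree at most $d$ therefore has squared norm $\mathbb E_\rho\Psi_{\le d}(\rho)$. By Cauchy–Schwarz, it suffices to bound this quantity.

Let $\rho_0=n^{-1/4}$. Since $\mathbb EN^4<\infty$, with probability tending to one we have
$$\max_iN(\tau_i)\le1/\rho_0,\qquad\sum_i\big(\kappa_0(\tau_i)^2+128\rho_0^2N(\tau_i)^4\big)\le nc'.$$
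For $|\rho|\le\rho_0$, (9) then gives $\Psi_{\le d}(\rho)\le\Psi(\rho)\le e^{nc'\rho^2/2}$. For $|\rho|>\rho_0$, nonnegativity of the coefficients gives
$$\Psi_{\le d}(\rho)\le\Psi(\rho_0)\Big(\frac{\rho^2}{\rho_0^2}\Big)^{d/2}\le\exp\Big(\frac{nc'\rho_0^2}2+\frac d2\Big(\frac{\rho^2}{\rho_0^2}-1\Big)\Big)\le e^{nc'\rho^2/2},$$
because $d\le c'\sqrt n$ eventually. Finally, $\mathbb Ee^{nc'\rho^2/2}\le\mathbb E(1-\rho^2)^{-nc'/2}=O(1)$, again by a Beta integral. This proves the first assertion.

For the second, take $\Phi=\operatorname{tr}K^j$ with $j=\lceil\log^2n\rceil$. Under pure noise, $\|K\|^{1/2}$ is an $O(n^{-1/2})$-Lipschitz function of the Gaussian vectors $z_i$. Its mean $s_0$ is bounded, and $s_0^2\le\mathbb E_0\|K\|$. Gaussian concentration yields
$$\mathbb E_1\|K\|^j\le\mathbb E_1\Phi\le Cn\big(s_0+O(\sqrt{j/n})\big)^{2j}.$$
Markov's inequality completes the proof. ∎

### 5.6. Proof of Proposition 1

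Since $\tau\ge1$, Theorem 1 gives $\Gamma(1)=(\mathbb E\tau^{-1})^2\le4\epsilon^2<c$.

Now take $\ell=1$. In the first half of the sample, the data with $\tau_i=1$ are identified by $\|x_i\|^2\le3p/2$, with probability tending to one. Their number is $(1+o_p(1))\epsilon n/2$. For a unit vector $\theta$, let $\hat\varphi(\theta)$ be the average of $\cos(\frac\pi2\theta^{\mathsf T}x_i)$ over these data. Its population version is
$$\varphi(\theta)=\cos\big(\tfrac\pi2\theta^{\mathsf T}\mathbf e\big)\,\varphi_0(\theta),\qquad\varphi_0(\theta)=\mathbb E\big[\cos\big(\tfrac\pi2\theta^{\mathsf T}w\big)\bigm|\tau=1\big].$$

By Cauchy–Schwarz, $\mathbb E[\|w\|^2\mid\tau=1]\le p+\sqrt{2p/\epsilon}$. Symmetrization, contraction and bounded differences then give
$$\sup_\theta|\hat\varphi(\theta)-\varphi(\theta)|\le C\sqrt{c/\epsilon}+o_p(1),$$
with $C$ absolute. Put $q=e^{-\pi^2/8}$. Choose $c_1$ so that this supremum is at most $q/8$ with probability tending to one, and work on that event.

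Greedily select orthonormal vectors $\theta_1,\theta_2,\dots$ with $|\hat\varphi(\theta_j)|\le q/4$. Stop when none remains, or when $k=\lceil16/(\epsilon q^2)\rceil$ have been selected. Let $V$ be their span, or an arbitrary line if none was selected. The latter does not occur on our event, because $\varphi(\mathbf e)=0$.

Suppose that the search stops early and $\mathbf e\notin V$. The unit vector along $\Pi_{V^\perp}\mathbf e$ fails the test, so $\cos(\frac\pi2\|\Pi_{V^\perp}\mathbf e\|)>q/8$. This bounds $\|\Pi_V\mathbf e\|$ away from zero.

Suppose instead that $k$ vectors are selected. For a fresh $w$, the variables $\cos(\frac\pi2\theta_j^{\mathsf T}w)$ are independent, with mean $q$ and variance at most one. Conditioning on an event of probability $\epsilon$ moves the mean of their average by at most $(k\epsilon)^{-1/2}\le q/4$. Hence $\varphi_0(\theta_j)\ge3q/4$ for some $j$. As $|\varphi(\theta_j)|\le3q/8$, we get $|\theta_j^{\mathsf T}\mathbf e|\ge2/3$.

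In both cases Lemma 1 applies. ∎
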